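# ALGORITHMS AND EVALUATION COMPLEXITY FOR THE SMOOTH NONCONVEX MULTIOBJECTIVE FRACTIONAL CONTINUOUS-TIME PROGRAMMING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the maximization of $k$ ratios of integrals over $n$-dimensional functions subject to pointwise inequality constraints. The data are $C^r$, $r\ge2$, and the constraints are strictly feasible and define bounded sets. The Mangasarian–Fromovitz condition is imposed only jointly in time and the decision variable, and no convexity is assumed. For fixed dimensions, a deterministic algorithm finds the Pareto front within $\varepsilon$, together with feasible $\varepsilon$-efficient solutions, from $O(\varepsilon^{-(n+1)/r})$ function evaluations. This order is optimal. On average over affine perturbations, the same algorithm uses $O(\varepsilon^{-(2k-1)/r})$ evaluations, and for a common denominator it attains the optimal deterministic exponent $\min\{k,n+1\}/r$. In contrast, concavity/convexity assumptions cannot reduce the deterministic worst-case exponent below $(1-n/r)(n+1)/r$. For $n\ne2r$, we also determine the exact order of the randomized complexity of the front.

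**Key words:** *continuous-time programming, multiobjective fractional programming, constraint qualifications, evaluation complexity*

**Mathematics Subject Classification:** *90C29, 90C32, 90C60*

## 1 Introduction

Many planning decisions are judged by ratios of quantities accumulated over time, such as output per unit of cost. When several ratios compete, one needs the set of best compromises and plans that realize them.

Continuous-time programming goes back to Bellman [3] and Tyndall [19]. Work on its nonlinear version has concentrated on optimality conditions. In [11], these were derived under a Mangasarian–Fromovitz qualification. Asymptotic conditions and a related qualification were given in [12, 13].

The multiobjective fractional problem was studied by Zalmai [22] under concavity/convexity assumptions. Jović [10] obtained necessary conditions without them, using a qualification (MFQ) which is uniform in time and a regularity condition. That paper ends by pointing out the absence of a numerical algorithm. Methods are available for scalar linear fractional continuous-time problems [20, 21], and for finite-dimensional linear fractional or convex vector problems [18, 1].

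Here, we construct algorithms and determine how many evaluations of the data the problem requires. Unlike [10], we assume smoothness in time, bounded feasible sets and strict feasibility at every instant. In place of (MFQ), we use a qualification which may involve the time derivative and holds for almost all affine perturbations. The optimal value at a fixed instant can then be discontinuous in the data, but we show that the Pareto front remains stable. For $C^r$ data and fixed dimensions, the results are as follows.

1. The deterministic complexity of the front has order $\varepsilon^{-(n+1)/r}$. The same order is necessary and sufficient for finding solutions, even with randomization.
2. On average over affine perturbations, our deterministic algorithm has an exponent bounded independently of $n$. For one ratio it is $1/r$, as for the quadrature of a single $C^r$ function.
3. Concavity does not have this effect. Even for one concave objective, the deterministic exponent is at least $\frac12\big(1-(1-2/r)^{n+1}\big)$.
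4. With randomization, the whole front is polynomially cheaper than one approximately efficient solution. Its exact order is found for $n\neq 2r$.

Only the number of evaluations is claimed to be optimal, and not the arithmetic work.

Several ingredients have precedents. The exponent $n/r$ for finite-dimensional global optimization and the method of hidden bumps are classical [14, 15]. Fritz John tests are used in interval methods [7], and our averaging follows the viewpoint of [17, 16]. The multilevel estimator comes from Heinrich and Sindambiwe [8], who obtained rates of the same form for the linear problem of parametric integration. Our concave example is modelled on Nesterov's Chebyshev–Rosenbrock function (see [6]). The logarithm in the randomized lower bound arises as in noisy computation [5].

Sect. 2 contains the assumptions and a dual description of the front. Stability is proved in Sect. 3. The algorithms are given in Sects. 4 and 5, and the lower bounds in Sect. 6.

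## 2 Preliminaries and Statement of Problem

After rescaling, let $\Delta=[0,1]$, $Q=[-2n,2n]^n$ and $D=\Delta\times Q$. We study

$$\max\ R(v)=\left(\frac{\int_\Delta f_j(\tau,v(\tau))\,d\tau}{\int_\Delta g_j(\tau,v(\tau))\,d\tau}\right)_{j=1}^k\quad\text{s.t.}\quad v\in\Phi, \tag{MFCTP}$$

where $\Phi$ consists of the measurable $v:\Delta\to Q$ with $h_i(\tau,v(\tau))\ge0$ a.e., $i=1,\dots,m$. Vector inequalities are componentwise, $e=(1,\dots,1)^T$, $\Lambda$ is the unit simplex of $\mathbb R^k$, and $\underline h=\min_i h_i$. We write $z=(\tau,v)$. The symbol $\nabla$ denotes the gradient in $z$, and $\nabla_v$ the gradient in $v$.

Fix an integer $r\ge2$ and constants $M\geq1$, $0<\beta\le1/2$. Let $\mathcal F$ be the class of problems satisfying the following assumptions.

**(A1)** All $f_j,g_j,h_i$ belong to $C^r(D)$, their partial derivatives of orders $0,\dots,r$ are bounded by $M$, and $g_j\ge1$.

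**(A2)** $\max_v\underline h(\tau,v)\ge\beta$ for every $\tau$, and $\underline h\le-\beta$ on $\Delta\times\partial Q$.

**(JQ)** If $|\underline h(z)|\le\beta$, there is a unit vector $\zeta\in\mathbb R^{1+n}$ such that $\nabla h_i(z)^T\zeta\ge\beta$ whenever $h_i(z)\le2\beta$.

The direction in (MFQ) has zero time component. The joint qualification (JQ) drops this requirement.

The letters $c,C$ and the symbols $O,\asymp$ involve positive constants depending only on $n,k,m,r,M,\beta$. The accuracy $\varepsilon>0$ is always sufficiently small in terms of these parameters.

The front is described by

$$\varrho(u)=\max_{v\in\Phi}\min_j\big(R_j(v)-u_j\big),\qquad u\in[-M,M]^k.$$

Indeed, $u+\varrho(u)e$ lies on the boundary of $R(\Phi)-\mathbb R^k_+$, and $v\in\Phi$ is weakly efficient exactly when $\varrho(R(v))=0$. We call $v\in\Phi$ *$\varepsilon$-efficient* if $\varrho(R(v))\le\varepsilon$.

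**Definition 2.1.** Task (T1) is to find $\hat\varrho$ with $\sup_u|\hat\varrho(u)-\varrho(u)|\le\varepsilon$. Task (T2) is to find, for every $u$, a function $v_u\in\Phi$ with $\min_j(R_j(v_u)-u_j)\ge\varrho(u)-\varepsilon$.

Each $v_u$ is $\varepsilon$-efficient, and the choice $u=R(v)$ gives $R(v_u)\ge R(v)-\varepsilon e$. Thus these solutions cover the front.

An algorithm knows the parameters of $\mathcal F$ and evaluates $(f,g,h)$ at adaptively chosen points of $D$. One set of evaluations must serve all $u$. A randomized algorithm must keep to its evaluation budget and succeed with probability at least $2/3$ on every problem. Our algorithms use only function values, while our lower bounds also allow derivatives.

Some denominators may be known to coincide. Let $d\le k$ be their number after these repetitions are removed, and let $F:D\to\mathbb R^{k+d}$ list the numerators and these denominators. Define $p(\lambda,w)$ by $p(\lambda,w)^TF=\sum_j\lambda_j(f_j-w_jg_j)$. Put $\Pi=\Lambda\times[-3M,3M]^d$ and

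$$\sigma_\alpha(p)=\int_\Delta\max\{p^TF(\tau,v):v\in Q,\ \underline h(\tau,v)\ge\alpha\}\,d\tau,\qquad\sigma=\sigma_0.$$

By Aumann's theorem [2], the integral over $\Delta$ of a bounded measurable multifunction with nonempty compact values is compact and convex. With measurable selection, this shows that

$$K=\Big\{\int_\Delta F(\tau,v(\tau))\,d\tau:v\in\Phi\Big\}$$

is compact and convex, with support function $\sigma$. For $y\in\mathbb R^{k+d}$, let $a_j,b_j$ denote the coordinates corresponding to $f_j,g_j$. The next lemma is the usual parametric duality of fractional programming (compare [4]).

**Lemma 2.2.** *If $K'$ is compact and convex and all $b_j>0$ on $K'$, then*

$$\max_{y\in K'}\min_j\Big(\frac{a_j}{b_j}-u_j\Big)\ge t\iff\max_{y\in K'}p(\lambda,u+te)^Ty\ge0\quad\forall\lambda\in\Lambda. \tag{2.1}$$

*The function $t\mapsto\sigma(p(\lambda,u+te))$ decreases at rate at least $1$ and has a root $t_\lambda\in[-2M,2M]$. Moreover, $\varrho(u)=\min_\lambda t_\lambda$.*

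*Proof.* The left side of (2.1) means that $\max_y\min_\lambda p(\lambda,u+te)^Ty\ge0$, so the minimax theorem applies. The assertions on the root follow from $g_j\ge1$ and $|f_j|\le M$. The root is continuous in $\lambda$, and (2.1) for $K'=K$ gives the last formula. □

## 3 Stability

The following estimate is obtained by moving feasible points in time as well as in space.

**Theorem 3.1.** *For a problem in $\mathcal F$ and $-\beta/2\le\alpha\le\alpha'\le\beta/2$,*

$$0\le\sigma_\alpha(p)-\sigma_{\alpha'}(p)\le C|p|(\alpha'-\alpha). \tag{3.1}$$

*Also, $\operatorname{meas}\{z\in D:|\underline h(z)|\le t\}\le Ct$ for all $t>0$.*

*Proof.* Choose a constant $\rho\in(0,1/4)$ such that all $h_i$ and $\nabla h_i$ vary by less than $\beta/4$ over distances up to $3\rho$. Cover $D$ by at most $C$ balls of radius $\rho$ with centres $z_a\in D$. Let $D_a=\{z\in D:|z-z_a|\le3\rho\}$.

If $|\underline h(z_a)|>\beta$, then $|\underline h|>\beta/2$ on $D_a$. Otherwise, take $\zeta_a$ from (JQ). An index with $h_i(z_a)>2\beta$ never attains the minimum defining $\underline h$ on $D_a$. Hence

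$$\underline h(z+s\zeta_a)\ge\underline h(z)+\beta s/2\qquad\text{if }s\ge0\text{ and }z,\,z+s\zeta_a\in D_a. \tag{3.2}$$

Fubini's theorem along $\zeta_a$ gives the measure bound for $t\le\beta/2$. For larger $t$ it is trivial.

Let $|p|=1$ and $s=2(\alpha'-\alpha)/\beta$. We may assume $s\le\rho$, since $F$ is bounded. Add a constant to $p^TF$ to obtain a function $\varphi$ with $0\le\varphi\le C$. Let $\chi_a:D\to[0,1]$ be $\rho^{-1}$-Lipschitz, equal to $1$ within distance $\rho$ of $z_a$ and to $0$ beyond $2\rho$. Put

$$W_{a,\alpha}(\tau)=\max\{(\chi_a\varphi)(\tau,v):\underline h(\tau,v)\ge\alpha\}.$$

Since $\max_a\chi_a=1$ and $W_{a,\alpha}\ge W_{a,\alpha'}$, we have

$$\sigma_\alpha(p)-\sigma_{\alpha'}(p)\le\sum_a\int_\Delta(W_{a,\alpha}-W_{a,\alpha'})\,d\tau. \tag{3.3}$$

The terms with $|\underline h(z_a)|>\beta$ vanish. For any other $a$, let $z=(\tau,v)$ satisfy $s\le\tau\le1-s$, $\chi_a(z)>0$ and $\underline h(z)\ge\alpha$. By (A2), the distance from $v$ to $\partial Q$ exceeds $3\rho$. Thus $z+s\zeta_a\in D_a$, and (3.2) gives $\underline h(z+s\zeta_a)\ge\alpha'$. If $\zeta_a^0$ is the time component of $\zeta_a$, it follows that

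$$W_{a,\alpha'}(\tau+s\zeta_a^0)\ge W_{a,\alpha}(\tau)-Cs,\qquad s\le\tau\le1-s.$$

This also holds when $W_{a,\alpha}(\tau)=0$. Integration and a change of variable bound each term of (3.3) by $Cs$. □

An *affine perturbation* adds an affine function of $z$ to each $f_j$ and each $h_i$. Its vector of coefficients $\omega$ is taken with entries in $[-1,1]$.

**Proposition 3.2.** *For any $h\in C^2(D)$, the perturbations violating (JQ) lie in a set of measure at most $C'\beta$, where $C'$ depends only on the dimensions and the $C^2$ norm of $h$.*

*Proof.* Suppose the perturbed constraints violate (JQ) at $z$, and let $E=\{i:h_i(z)\le2\beta\}$. Then $E\neq\emptyset$ and $|h_i(z)|\le2\beta$ for $i\in E$. The shortest convex combination $\sum_{i\in E}\nu_i\nabla h_i(z)$ has norm below $\beta$, since otherwise its direction would serve as $\zeta$.

Round $z$ and $\nu$ to fixed $\beta$-nets. The bounds remain of order $\beta$, and the number of choices has order $\beta^{-n-|E|}$. For each choice, $|E|$ constant terms are confined to intervals of length of order $\beta$. So are the $n+1$ slopes of a constraint with $\nu_i\ge1/m$. By Fubini's theorem, the measure is at most of order $\beta^{|E|+n+1}$. Summing over the choices and over $E$ proves the claim. □

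**Example 3.3.** Let $n=k=m=1$, $f=2+v$, $g=1$ and

$$h=\tau-\tfrac12-(3v^4+2v^3-3v^2).$$

Since $\partial h/\partial\tau=1$, (JQ) holds. At $\tau=3/16$, a new feasible component appears at $v=1/2$, and the optimal solution jumps to it. The multiplier then has order $(\tau-3/16)^{-1/2}$, and (MFQ) fails along the solution. An arbitrarily small tightening of the constraint changes the optimal value by a fixed amount at some instants. Thus (3.1) has no pointwise counterpart.

## 4 Deterministic Algorithm

A *cube of level $\ell$* is a closed dyadic cube of side $\delta=2^{-\ell}$ in $D$. The cubes above one time interval form a *column*. A *cell of level $\ell$* is a nonempty intersection of $\Pi$ with a closed dyadic cube of side $\delta$. In each cell we fix a representative point.

On a cube, tensor-product Lagrange interpolation at $r^{n+1}$ points gives polynomials $\tilde F,\tilde h$. By Taylor's formula, their errors are $O(\delta^r)$ and the errors of their gradients are $O(\delta^{r-1})$. The constants $C_1,C_2,C_3$ below are fixed in the proofs.

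**Algorithm 4.1.** Choose a large integer $L$ and put $\eta=2^{-Lr}$. Perform Steps 1–3 for $\ell=0,\dots,L$, and then Step 4. At level $0$, all cubes and cells are candidates. At later levels, the candidates are the children of those retained.

*Step 1.* Interpolate $F$ and $h$ on each candidate cube.

*Step 2.* Retain a candidate cube with centre $z$ if $\tilde h(z)\ge-C_1\delta e$ and

$$\Big|\nu_0\nabla_v(p^T\tilde F)(z)+\sum_i\nu_i\nabla_v\tilde h_i(z)\Big|_\infty\le C_1\delta$$

for the representative $p$ of some candidate cell and some weights $\nu_0,\dots,\nu_m\ge0$. The weights must have sum $1$, with $\nu_i=0$ whenever $\tilde h_i(z)>C_1\delta$.

*Step 3.* For the representative $p$ of a candidate cell, maximize $p^T\tilde F$ over the centres of the retained cubes in each column. Let $\tilde\sigma(p)$ be the average of these maxima. Retain the cell if $|\tilde\sigma(p)|\le C_2\delta$.

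*Step 4.* Divide $\Delta$ into intervals $I$ of length $\eta$, with midpoints $\tau_I$. Let $G_I$ consist of the $v\in\eta\mathbb Z^n$ such that $I\times\{v\}$ lies in a retained cube of level $L$ on which

$$\tilde h(\tau_I,v)\ge C_3\eta e. \tag{4.1}$$

Form the polytope $\tilde K=\eta\sum_I\operatorname{conv}\{\tilde F(\tau_I,v):v\in G_I\}$. Given $u$, let $\hat\varrho(u)$ be the maximum of $\min_j(a_j/b_j-u_j)$ on $\tilde K$. Define a step function $v_u$ by dividing each $I$ among the points of $G_I$, in proportion to their weights in a maximizer.

Step 2 consists of linear feasibility problems. The maximization in Step 4 can be done within $\eta$ by bisection and linear programming. Their number and size are polynomial in $1/\eta$ for fixed dimensions.

**Lemma 4.2.** *For a problem in $\mathcal F$, the following hold at every level.*

(i) *Let $p$ belong to a candidate cell, let $0\le\alpha\le2^{-L}$, and let $v$ maximize $p^TF(\tau,\cdot)$ subject to $\underline h(\tau,\cdot)\ge\alpha$. Then every cube containing $(\tau,v)$ is retained.*

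(ii) *Every cell containing a zero of $\sigma$ is retained.*

(iii) *$|\sigma|\le C\delta$ on every candidate cell.*

*Proof.* We use induction on $\ell$. A candidate cell lies in its parent, so the cube in (i) is a candidate. By (A2), $v$ is interior to $Q$, and the Fritz John conditions hold there. Passing to the centre, the representative and the interpolants changes them by $O(\delta)$. Since $\alpha\le\delta$, this proves (i) for large $C_1$.

For the representative $p$ of a candidate cell, (i) with $\alpha=0$ gives $\tilde\sigma(p)\ge\sigma(p)-C\delta$. On retained cubes we have $\underline h\ge-C\delta$. Hence (3.1) gives $\tilde\sigma(p)\le\sigma(p)+O(\delta)$ if $C\delta\le\beta/2$, and this bound is trivial otherwise.

Thus $|\tilde\sigma(p)-\sigma(p)|=O(\delta)$. As $\sigma$ is Lipschitz, we obtain (ii) for large $C_2$, and (iii) at the next level. At level $0$, (iii) is immediate. □

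**Theorem 4.3.** *With a suitable $\eta\asymp\varepsilon$, Algorithm 4.1 solves (T1) and (T2) on $\mathcal F$ using $O(\varepsilon^{-(n+1)/r})$ evaluations.*

*Proof.* There are $O(2^{L(n+1)})$ cubes in all, which gives the cost.

Choose $C_3$ so that (4.1) implies $h\ge0$ on $I\times\{v\}$. Then $v_u\in\Phi$, and $\int_\Delta F(\tau,v_u(\tau))d\tau$ is within $C\eta$ of the corresponding point of $\tilde K$. For large $L$, all $b_j\ge1/2$ on $\tilde K$. Therefore

$$\hat\varrho(u)-C\eta\le\min_j(R_j(v_u)-u_j)\le\varrho(u). \tag{4.2}$$

Let $p\in\Pi$ be a zero of $\sigma$, and put $\alpha=C_4\eta$ with $C_4$ large. Since $r\ge2$, we have $\alpha\le2^{-L}\le\beta/2$ for large $L$. For $\tau$ in the interior of $I$, a maximizer of $p^TF(\tau,\cdot)$ subject to $\underline h\ge\alpha$ lies in a retained cube of level $L$, by Lemma 4.2. A nearest point of $\eta\mathbb Z^n$ in that cube satisfies (4.1). By (3.1),

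$$\max_{y\in\tilde K}p^Ty\ge\sigma_\alpha(p)-O(\eta)\ge-C\eta.$$

Apply this to $p=p(\lambda,u+t_\lambda e)$. Since $t_\lambda\ge\varrho(u)$ and $b_j\ge1/2$, the right side of (2.1) holds for $K'=\tilde K$ and $t=\varrho(u)-2C\eta$. Thus $\hat\varrho(u)\ge\varrho(u)-2C\eta$. Together with (4.2), this proves the theorem. □

The same algorithm is much faster on average.

**Theorem 4.4.** *Fix any $C^r$ data. Let $\Omega$ be a measurable set of affine perturbations for which the perturbed problem belongs to $\mathcal F$, and let $N(\omega)$ be the number of evaluations in Theorem 4.3. Then*

$$\int_\Omega N(\omega)\,d\omega\le C\varepsilon^{-\min\{k+d-1,\,n+1\}/r}.$$

*Proof.* Suppose a cube of side $\delta$ with centre $z$ is retained. Let $E$ be the set of $i\ge1$ with $\nu_i>0$ in Step 2. Round $\nu$ to a fixed $\delta$-net of the simplex on $\{0\}\cup E$. By Lemma 4.2(iii), the perturbed data satisfy

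$$|\sigma(p)|\le C\delta,\qquad|h_i(z)|\le C\delta\ \ (i\in E),\qquad\Big|\nu_0\nabla_v(p^TF)(z)+\sum_{i\in E}\nu_i\nabla_vh_i(z)\Big|\le C\delta.$$

We bound the measure of such $\omega$ for fixed $z,E,p,\nu$ by successive integration. Let $\lambda\in\Lambda$ be the first block of $p$.

Choose $j$ with $\lambda_j\ge1/k$. The constant term of $f_j$ enters only the first condition, where it has coefficient $\lambda_j$. Integration in this term gives a factor $C\delta$.

The constant terms of $h_i$, $i\in E$, do not enter the third condition. By the second, they give a factor $C\delta^{|E|}$.

Finally, the numbers $\nu_0\lambda_j$ and $\nu_i$ have sum $1$, so one of them is at least $1/(k+m)$. The $v$-slopes of the corresponding function give a factor $C\delta^n$.

There are $O(\delta^{-n-1})$ choices of $z$, $O(\delta^{-(k+d-1)})$ of $p$, and $O(\delta^{-|E|})$ of $\nu$. Hence the integral of the number of retained cubes is $O(\delta^{-(k+d-1)})$. Each retained cube has $2^{n+1}$ children. Summing over the levels, and using also Theorem 4.3, gives the assertion. □

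The unperturbed problem need not satisfy (JQ). If it satisfies (A1) and (A2) with strict bounds, Proposition 3.2 shows that its small perturbations belong to $\mathcal F$ outside a set of measure at most $C'\beta$.

## 5 Randomized Algorithm

Put $q=1$ if $k=1$, and $q=\log(1/\varepsilon)$ if $k\ge2$. Define

$$N^*(\varepsilon)=\begin{cases}(q\varepsilon^{-2})^{(n+1)/(2r+1)},&n\le2r,\\ q\,\varep^{-n/r},&n>2r.\end{cases}$$

**Theorem 5.1.** *A randomized algorithm solves (T1) on $\mathcal F$ with $O(N^*(\varepsilon))$ evaluations if $n\ne2r$, and with $O(N^*(\varepsilon)\log^2(1/\varepsilon))$ evaluations if $n=2r$.*

*Proof.* Let $\eta=2^{-Lr}$ be a small multiple of $\varepsilon$. We first locate the feasible set. Starting at level $0$, evaluate $h$ at the centre of each cube. If $|\underline h|>C\delta$ there, its sign is constant on the cube. Otherwise, subdivide the cube or, at level $L$, interpolate $h$ on it. By Theorem 3.1, only $O(2^{\ell n})$ cubes of level $\ell$ are undecided. The cost is thus $O(2^{Ln})$.

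Now let $G_I$ consist of the $v\in\eta\mathbb Z^n$ for which $I\times\{v\}$ lies in a cube found to be feasible, or in an undecided cube of level $L$ where (4.1) holds. These points are feasible on $I$. Every point with $\underline h\ge C_4\eta$ and time in $I$ has its $v$-component within $C\eta$ of $G_I$.

Let $F_\ell$ be the piecewise interpolant of level $\ell$, and put

$$V_\ell(I,p)=\max_{v\in G_I}p^TF_\ell(\tau_I,v).$$

On $\Pi$ we have $|V_\ell-V_{\ell-1}|\le C2^{-\ell r}$ and, by (3.1), $|\eta\sum_IV_L(I,p)-\sigma(p)|\le C\eta$. For one $I$, the function $V_\ell(I,\cdot)$ is determined by $O(2^{\ell n})$ evaluations.

Take $\ell_0=0$ if $n\ge2r$. Otherwise, choose $\ell_0<L$ with $2^{\ell_0(2r+1)}\asymp q\eta^{-2}$. Put

$$\Sigma=\sum_{\ell_0<\ell\le L}2^{\ell(n/2-r)},\qquad N_\ell=\big\lceil q\eta^{-2}\Sigma\,2^{-\ell(r+n/2)}\big\rceil.$$

Draw the intervals $I_{\ell i}$ independently and uniformly, and set

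$$\hat\sigma(p)=\eta\sum_IV_{\ell_0}(I,p)+\sum_{\ell_0<\ell\le L}\frac1{N_\ell}\sum_{i=1}^{N_\ell}(V_\ell-V_{\ell-1})(I_{\ell i},p).$$

The total cost is $O(2^{\ell_0(n+1)}+2^{Ln}+q\eta^{-2}\Sigma^2)$. Evaluating $\Sigma$ gives the stated order in each of the three cases.

The mean of $\hat\sigma(p)$ is $\eta\sum_IV_L(I,p)$, and $\sum_\ell 4^{-\ell r}/N_\ell\le\eta^2/q$. Hoeffding's inequality yields

$$\Pr\big(|\hat\sigma(p)-\sigma(p)|>(C+x)\eta\big)\le2\exp(-cqx^2),\qquad x>0. \tag{5.1}$$

Let $\hat\varrho(u)$ be the largest $t\in\eta\mathbb Z\cap[-2M,2M]$ with $\hat\sigma(p(\lambda,u+te))\ge0$ for all $\lambda$ in an $\eta$-net of $\Lambda$. If there is none, take $-2M$.

Let $k\ge2$, so that $q\asymp L$. The function $\hat\sigma$ is $CL$-Lipschitz, and $\Pi$ has an $(\eta/L)$-net with $2^{O(L)}$ points. By (5.1) with a large constant $x$, we have $\sup_\Pi|\hat\sigma-\sigma|=O(\eta)$ with probability at least $2/3$. Lemma 2.2 then gives $\sup_u|\hat\varrho-\varrho|=O(\eta)$.

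Let $k=1$. It suffices to treat $u=0$, since $\varrho(u)=\varrho(0)-u$. We have $|\sigma(p(1,t))|\ge|t-\varrho(0)|$. By (5.1), the probability of a wrong sign at some grid point with $|t-\varrho(0)|\ge(C+x)\eta$ is at most $4\sum_{i\ge0}\exp(-c(x+i)^2)$. This is below $1/3$ for a large constant $x$. □

## 6 Lower Bounds

In this section, $M$ is sufficiently large in terms of $n,k,r$. The examples have $g_j=1$ and $h_i=n+1-|v|^2$, apart from the perturbations in Theorem 6.2(iii). Thus they satisfy the classical constraint qualifications, and $[0,1]^n$ is feasible. Let $\mathcal F_c\subset\mathcal F$ consist of the problems with $f_j\ge0$, with $f_j,h_i$ concave in $v$, and with $g_j$ convex in $v$.

The definition of $\varrho$ gives

$$\max_{v\in\Phi}\lambda^TR(v)=\max_u\big(\lambda^Tu+\varrho(u)\big),\qquad\lambda\in\Lambda. \tag{6.1}$$

Hence (T1) determines all the values on the left within $\varepsilon$.

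**Lemma 6.1.** *Consider a problem in $\mathcal F$ with $g_j=1$ whose numerators satisfy (A1) with $M-1$. Let $\hat v$ be a random feasible function, each realization of which maximizes some $\lambda^TR$. Fix $c_0>0$ and $0<\delta\le1$. Suppose that $T\subset\Delta$ has measure at least $c_0$ and*

$$\mathbb E\operatorname{meas}\{\tau\in T:|(\tau,\hat v(\tau))-z|\le\delta\}\le1/N\qquad\forall z\in D.$$

*If $\varepsilon\le c\delta^r$, with $c$ depending also on $c_0$, then every deterministic algorithm for (T1) on $\mathcal F$ makes at least $c_0N/2$ evaluations on this problem. The same holds with $\mathcal F_c$ in place of $\mathcal F$ if $\nabla_v^2f_j\preceq-c_0\delta^{r-2}\mathrm{Id}$ for all $j$.*

*Proof.* With fewer evaluations, some realization stays farther than $\delta$ from all evaluation points for a total time of at least $c_0/2$. Mollifying an indicator gives a function $\phi:D\to[0,1]$ which vanishes near these points and equals $1$ beyond distance $\delta$ from them. Its derivatives of order $i\le r$ are $O(\delta^{-i})$.

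Add $c'\delta^r\phi$ to every $f_j$. For small $c'$, the problem remains in its class, and the algorithm returns the same answer. However, one of the values (6.1) increases by at least $c'c_0\delta^r/2$, which exceeds $2\varepsilon$ if $c$ is small. □

**Theorem 6.2.** *Put $\kappa=\min\{k,n+1\}$. The following hold for deterministic algorithms solving (T1).*

(i) *On $\mathcal F$, at least $c\varepsilon^{-(n+1)/r}$ evaluations are necessary.*

(ii) *On $\mathcal F_c$, at least $c\varepsilon^{-\gamma}$ evaluations are necessary, where*

$$\gamma=\frac{\kappa-1}{r}+\frac12\Big(1-\Big(1-\frac2r\Big)^{n+2-\kappa}\Big)\ \ge\ \frac{n+1}{r}\Big(1-\frac nr\Big).$$

(iii) *There is a problem such that every algorithm for $\mathcal F$ makes at least $c\varepsilon^{-\kappa/r}$ evaluations on each of its sufficiently small affine perturbations.*

*Proof.* We apply Lemma 6.1 with $\delta\asymp\varepsilon^{1/r}$ a power of $2$.

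(i) Take $f_j=1$, $T=\Delta$, and a constant $\hat v$ uniformly distributed in $[0,1]^n$. We can take $N\asymp\delta^{-n-1}$.

(ii) Put $s=n+1-\kappa$ and $\theta=1-2/r$, and write $v=(x,y)\in\mathbb R^s\times\mathbb R^{\kappa-1}$. For $1\le i\le s$, let $H_i$ be the largest power of $2$ not exceeding $\min\{1/4,\delta^{\theta^{s+1-i}}\}$. Then

$$H_1\ge\dots\ge H_s\ge\delta,\qquad H_i^{r-2}\asymp H_{i-1}^r,\qquad H_s^r\asymp\delta^{r-2}. \tag{6.2}$$

Choose a smooth $1$-periodic $\psi:\mathbb R\to[0,1]$ with $\psi(t)=t$ on $[1/4,3/4]$. With $x_0=\tau$ and a small constant $\mu>0$, put

$$\Psi(\tau,x)=\sum_{i=1}^s\mu^iH_i^r\big(x_i-\psi(x_{i-1}/H_i)\big)^2.$$

The derivatives of $\Psi$ up to order $r$ are bounded on $D$ independently of $\delta$. Let $\xi\in\mathbb R^s$ and $\xi_0=0$. Differentiating twice and using $2(a-b)^2\ge a^2-2b^2$, we obtain

$$\xi^T\nabla_x^2\Psi\,\xi\ge\sum_{i=1}^s\mu^i\big(H_i^r\xi_i^2-CH_i^{r-2}\xi_{i-1}^2\big)\ge\frac12\sum_{i=1}^s\mu^iH_i^r\xi_i^2\ge c\delta^{r-2}|\xi|^2,$$

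by (6.2) and the smallness of $\mu$.

Take $f_j=C_0-\Psi-|y|^2+y_j$, where $y_j=0$ for $j\ge\kappa$ and $C_0$ makes $f_j\ge0$. Choose $\lambda$ uniformly in the face of $\Lambda$ supported on the first $\kappa$ indices. Then $\lambda^TR$ is maximized by

$$x_i(\tau)=\psi(x_{i-1}(\tau)/H_i),\qquad y=\tfrac12(\lambda_1,\dots,\lambda_{\kappa-1}).$$

Let $T$ be the set of times at which each $x_{i-1}(\tau)/H_i$, $1\le i\le s$, has fractional part in $[1/4,3/4)$. On $T$ we have $x_{i-1}=H_i(j_i+x_i)$ with integers $j_i$. Both $[0,1)$ and $[1/4,3/4)$ are unions of intervals $H_i[j,j+1)$, so $T$ has measure $2^{-s}$.

If $(\tau,x(\tau))$ is within $\delta$ of a given point, each $j_i$ can take at most three values. Once they are fixed, $\tau$ is an affine function of $x_s$ with slope $H_1\cdots H_s$. Such times in $T$ therefore have measure $O(\delta H_1\cdots H_s)$. The probability that $y$ is within $\delta$ of a given point is $O(\delta^{\kappa-1})$. Thus we can take

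$$N\asymp\delta^{-(\kappa-1)-(1+\theta+\dots+\theta^s)}\asymp\varepsilon^{-\gamma}.$$

The estimate for $\gamma$ follows from $(1-t)^a\le1-at+\binom a2t^2$ for $0\le t\le1$, with $a=s+1\le n+1$.

(iii) Take $f_j=C_0-|v|^2+v_j$ for $j<\kappa$, and $f_j=C_0-|v|^2$ otherwise. Choose $\lambda$ as in (ii). After a small affine perturbation, the maximizer of $\lambda^TR$ is a strictly feasible constant. It is an affine, uniformly bi-Lipschitz function of $\lambda$. With $T=\Delta$, we can take $N\asymp\delta^{-\kappa}$. □

For $k>n$, part (ii) gives $\gamma=(n+1)/r$, so concavity does not improve the order at all. Part (iii) shows that Theorem 4.4 is sharp for $d=1$.

**Theorem 6.3.** *On $\mathcal F$, a randomized algorithm needs at least $c\varepsilon^{-(n+1)/r}$ evaluations to find one $\varepsilon$-efficient solution, and at least $cN^*(\varepsilon)$ evaluations to solve (T1).*

*Proof.* Divide $[0,1]^{1+n}$ into cubes of side $1/P$. Fix a nonzero smooth function with values in $[0,1/3]$ and compact support in the open unit cube. *Marking* a cube means adding a rescaled copy of this function, multiplied by $P^{-r}$, to every $f_j$. Following the top of one such bump gains $c_1P^{-r-1}$, where $c_1>0$ is a constant. An evaluation reveals at most whether one cube is marked. Let $N$ be the evaluation budget.

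*Solutions.* Start with $f_j=1$ and mark one cube in each column, independently and uniformly. Choose $P\asymp\varepsilon^{-1/r}$ with $\varepsilon\le c_1P^{-r}/2$. An $\varepsilon$-efficient solution must spend a total time of at least $c$ in marked cubes. Inspecting the output at one uniformly chosen time in each column therefore finds at least $2cP/3$ marks on average.

On the other hand, an inspection in a column less than half explored finds a new mark with conditional probability at most $2P^{-n}$. With $N+P$ inspections, at most $2(N+P)P^{-n}$ columns become half explored. Hence $2cP/3\le4(N+P)P^{-n}$, which proves the first claim.

*Examples for the front.* If $k=1$, start with $f_1=1$, put $B=1$, and call $[0,1]^n$ a *slab*.

If $k\ge2$, let $P=B^2$ with $B$ even. The $i$th slab is the part of $[0,1]^n$ where $i/B\le v_1\le(i+\frac12)/B$, for $0\le i<B$. Choose a smooth staircase $\psi(v_1)\in[0,1]$ which equals $\psi_i=iB^{-r}$ on the $i$th slab and has uniformly bounded derivatives up to order $r$. Start with $f_1=2+\psi$ and $f_j=2-\psi^2$ for $j\ge2$.

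For $\lambda$ proportional to $(2\psi_i,1,0,\dots,0)$, the function $\lambda^Tf$ is a constant minus $(\psi-\psi_i)^2/(1+2\psi_i)$. It is maximal on the $i$th slab and smaller by at least $P^{-r}/3$ on the others.

In both cases, call the part of a column over a slab a *box*. Each box has $S\asymp P^n/B$ cubes. Mark only cubes in boxes, and at most one in each. By (6.1), if $\varepsilon\le c_1\vartheta P^{-r}$, then (T1) determines within $\vartheta$ the fraction of marked boxes of every slab.

Let $0<\vartheta\le1/12$ and $P\vartheta^2\ge\log(24B)$. Draw independent uniform signs $X_i$. Given these, mark each box of the $i$th slab independently with probability $\frac12+3\vartheta X_i$, at a uniform position. By Hoeffding's inequality, all fractions are within $\vartheta$ of their conditional means with probability at least $11/12$. The algorithm thus identifies all the signs with probability at least $7/12$. We may fix its random choices so that this remains true.

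*Information estimate.* Suppose a box has marking probability $\pi\in[1/4,3/4]$, and $j<S$ of its cubes have been found empty. Until its mark is found, the next new cube is marked with probability $a=\pi/(S-\pi j)$. We have

$$\frac1{4S}\le a\le\frac34,\qquad\frac{\partial a}{\partial\pi}\le\frac{16}S.$$

The Kullback–Leibler divergence of two Bernoulli laws is at most $(a-a')^2/(a'(1-a'))$. Hence, for one answer, the divergence between the two signs is at most $C\vartheta^2/S$ in either direction.

Let $Z_i$ be the final log-likelihood ratio for $X_i$. Given all answers, the signs are independent with means $\tanh(Z_i/2)$. The chain rule for divergence gives

$$\sum_i\mathbb E\big[Z_i\tanh(Z_i/2)\big]=\sum_i\mathbb E[X_iZ_i]\le C\vartheta^2N/S. \tag{6.3}$$

If $B=1$, success requires $\mathbb E|\tanh(Z_i/2)|\ge1/6$. The left side of (6.3) is then at least $1/18$.

If $B$ is large, put $\bar Z=B^{-1}\sum_i|Z_i|$. The conditional probability of identifying all the signs is at most

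$$\prod_i\big(1+\exp(-|Z_i|)\big)^{-1}\le\big(1+B\exp(-\bar Z)\big)^{-1}.$$

Success therefore requires $\Pr(\bar Z\ge\frac12\log B)\ge1/2$, and so $\mathbb E\bar Z\ge\frac14\log B$. Since $|t|\le1+t\tanh(t/2)$, the left side of (6.3) is at least $cB\log B$.

In both cases,

$$N\ge cP^n\vartheta^{-2}\log(2B).$$

For $n>2r$, take $\vartheta=1/12$ and $P\asymp\varepsilon^{-1/r}$. For $n\le2r$, take $\vartheta^2=\log(24B)/P$ and $P^{2r+1}\asymp q\varepsilon^{-2}$. With suitable constants, these choices satisfy the conditions on $P$ and $\vartheta$. As $\log(2B)\asymp q$, they give $N\ge cN^*(\varepsilon)$. □

## 7 Conclusion

Under (A1), (A2) and (JQ), the multiobjective fractional continuous-time problem can be solved with an optimal number of evaluations, without convexity and without (MFQ). For very smooth data, concavity barely lowers the deterministic worst-case exponent. Averaging over affine perturbations bounds the exponent independently of $n$, although the constants still depend on $n$.

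Three gaps remain. For $n=2r$, the randomized bounds differ by a factor $\log^2(1/\varepsilon)$. For $d\ge2$, the average exponent is only shown to lie between $\min\{k,n+1\}/r$ and $\min\{k+d-1,n+1\}/r$. For $k\le n$, the exact exponent of the concave class is not determined.
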